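# On the Logarithm in Margin-Based Cluster Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Bressan, Cesa-Bianchi, Lattanzi and Paudice showed that $k$ clusters with a margin can be recovered exactly from $O(\log n)$ label queries, where $n$ is the number of points. We determine how far the factor $\log n$ can be improved. For points of $\mathbb R^m$ with $B$-bit coordinates and convex hull margin $\gamma$, where $k,m\ge2$ and $\gamma$ are fixed, the optimal number of queries is $\Theta(\log\min\{n,B\})$. Thus $\log n$ queries are needed only if coordinates have $n^{\Omega(1)}$ bits, and with $\Theta(\log n)$ bits the answer is $\Theta(\log\log n)$. For fixed $k$ the optimal coefficient of $\log B$ is $\Theta(m)$, whatever the margin. More generally, we show that any family of clusterings with slicing dimension $s$ and ladder dimension $\ell$ can be recovered with $O(sk^2\log k\log\ell)$ queries, regardless of $n$. Finally, we construct concept classes that require $\Omega(sk^2\log\ell/\log k)$ queries. Removing $n$ from the bounds therefore makes an essentially quadratic dependence on $k$ unavoidable.

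## 1 Introduction

We consider exact cluster recovery in the model of Ashtiani et al. [2]. A set $X$ of $n$ points is partitioned into $k$ hidden clusters, and an oracle reveals the cluster of any point we choose. We want to find the whole partition with few queries.

Bressan et al. [5] gave three conditions under which $O(\log n)$ queries suffice: convex hull margin in $\mathbb R^m$, one-versus-all margin in a pseudometric space, and realizability by a concept class of finite coslicing dimension. Their algorithms label a constant fraction of the remaining points in each round, so $\log n$ counts the rounds. Their lower bounds under these conditions do not grow with $n$. This leaves a question: does the factor $\log n$ belong to the problem, or to the method?

We answer it with the following results.

1. **Euclidean spaces.** For every margin, we construct instances with $B$-bit coordinates that require $\Omega(km\log B)$ queries as $B$ grows, and instances that require order $B^{\lfloor k/2\rfloor/r}$ queries in $r$ rounds (Theorem 1). A polynomial-time algorithm matches the dependence on $B$ of the first bound (Theorem 2). On $O(\log n)$-bit inputs it makes $O(\log\log n)$ queries, while the algorithm of [5] can make $\Omega(\log n)$.

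2. **Arbitrary families of clusterings.** In all three settings of [5], with their parameters fixed, the optimal number of queries on *every* set $X$ is $\Theta(\log\ell)$, where $\ell$ is the ladder dimension (Theorem 3). The same argument shows that the lower bound of Theorem 1 has the right dependence on $m$ (Theorem 4).

3. **Concept classes.** The bound of [5] is nearly linear in $k$, and one might hope simply to replace $n$ by $\ell$ in it. We construct a counterexample, which shows that Theorem 3 is tight up to a factor $O(\log^2k)$ (Theorem 5).

We do not determine the dependence on $k$ in the Euclidean case. The algorithms of Theorems 3 and 4 are not claimed to be computationally efficient.

**Additional related work.** Lower bounds built from independent thresholds appear in [18] and [6]. The latter proves $\Omega(km\log\frac1\gamma)$ for small $\gamma$. Black et al. [3] prove $\Omega_k(m\log\frac nm)$ for boxes, with no margin assumption. Bounded bit complexity is exploited in [6, 12], but with stronger queries and at a cost at least linear in $B$.

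The closest technique to Theorem 2 comes from projective clustering. Edwards and Varadarajan [7] construct coresets of size $\mathrm{poly}(B)$ for covering integer points by $k$ slabs; see also [19], and [10] for an obstruction when coordinates are unbounded. For fixed $k,m,\gamma$, an $O(\log B)$ query bound can be deduced from their theorem. Our algorithm uses the same kind of dyadic recursion, guided by labels so that the time is polynomial in $k$ and $m$ too. Theorems 3 and 4 use a different argument.

The ladder dimension is the semi-ladder index of [8], a one-sided form of the eluder dimension [15]. For $k=2$, a Ramsey theorem of Hons [11] implies a bound $O_s(\log\ell)$; see [17] for related bounds with better exponents. Kluk et al. [14] prove a $k$-colour Ramsey statement for metric balls, with an exponent exponential in $k$. Theorem 3 is linear in $s$ and polynomial in $k$.

## 2 Preliminaries and notation

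A clustering $\mathcal C=(C_1,\dots,C_k)$ is an ordered partition of $X$, possibly with empty parts. A query on $x$ returns the $i$ with $x\in C_i$. We assume $k\ge2$, and logarithms are in base 2.

Our algorithms are always correct, and we bound their expected number of queries. We say that $Q$ queries are *needed* if every randomized algorithm that succeeds with probability at least $1/2$ on each admissible clustering makes at least $Q$ queries in some execution. By Markov's inequality, this implies a lower bound of $Q/2$ in expectation for always-correct algorithms. By averaging, it suffices to prove lower bounds for deterministic algorithms and a random clustering.

**Definition 1 (Convex hull margin [5]).** A clustering of $X\subset\mathbb R^m$ has convex hull margin $\gamma$ if, for each $i$, some seminorm induces a pseudometric $d_i$ with
$$d_i(X\setminus C_i,\operatorname{conv}C_i)>\gamma\operatorname{diam}_{d_i}(C_i).$$
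Distances to the empty set are infinite.

The margin is inherited by subsets of $X$. For $\gamma\le1$, put
$$F=k^2m^5(1+1/\gamma)^m\log(1+1/\gamma).$$
We use Theorem 1 of [5]: the polynomial-time algorithm CheatRec recovers any such clustering with $O(F\log n)$ queries. The bound holds in expectation, since the analysis there removes an expected $1/(4k)$ fraction of the points per round. A margin above 1 implies margin 1.

Let $G_B=\{0,\dots,2^B-1\}^m$, with $B\ge2$, and let $D=m+1$. Write $\hat x=(x,1)\in\mathbb R^D$ and
$$\operatorname{ac}(S)=\operatorname{conv}\{\pm\hat x:x\in S\},\qquad \operatorname{ac}(\emptyset)=\{0\}.$$

**Lemma 1.** Suppose $\mathcal C$ has convex hull margin $\gamma$. If $x,y\in X$ and $\hat x-\hat y\in2\gamma\operatorname{ac}(C_i)$, then $C_i$ contains both points or neither.

*Proof.* Write $\hat x-\hat y=\sum_{z\in C_i}c_z\hat z$ with $\sum|c_z|\le2\gamma$. The last coordinate gives $\sum c_z=0$. Unless $x=y$, we therefore have $x-y=t(u-v)$ with $0<t\le\gamma$ and $u,v\in\operatorname{conv}C_i$. Hence $d_i(x,y)\le\gamma\operatorname{diam}_{d_i}(C_i)$. ∎

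The bit length enters only through volumes. Put $R=2^B\sqrt D$ and $L=\lceil D\log R\rceil+2$. If $z_1,\dots,z_j\in G_B$ have linearly independent lifts, their Gram determinant is a positive integer. So the parallelepiped they span satisfies
$$1\le\operatorname{vol}_j(\hat z_1,\dots,\hat z_j)\le R^j.\tag{1}$$

## 3 Recovery of Euclidean clusters with bounded coordinates

We begin with the lower bounds. They hold for arbitrarily large margins, and already in the plane.

**Theorem 1.** Let $m,k\ge2$, $\gamma>0$ and $\lambda=2\lceil\gamma\rceil+3$. Let $T\ge2$ be an integer with $\lambda^{k(T+2)}\le2^B$. The following hold for recovering $k$-clusterings with convex hull margin $\gamma$.

(a) On some set of at most $km(T+1)$ points of $G_B$, at least $\lfloor k/2\rfloor\lfloor m/2\rfloor\log T-1$ queries are needed.

(b) On some subset of $G_B$, at least $\frac1{2k}T^{\lfloor k/2\rfloor/r}$ queries are needed if they are submitted in $r$ batches.

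*Sketch of the proof.* Place points $(\lambda^t,\lambda^{T-t})$ on a hyperbola. Every prefix has a margin along the first axis, and every suffix has one along the second. Recovery thus amounts to locating a threshold. Independent copies give (a), and nested copies give (b). See Appendix A. ∎

To have $n$ points, the hyperbola uses order $n$ bits. The next result shows that every hard instance needs long coordinates.

**Theorem 2.** Let $X\subseteq G_B$, and suppose $\mathcal C$ has convex hull margin $\gamma\le1$. The algorithm PivotRec outputs $\mathcal C$ in time $\mathrm{poly}(k,n,m,B)$, using
$$O\big(Fk^2m^2(m+\log(kB/\gamma))\big)$$
queries in expectation. Moreover, a single batch of $O_{k,m,\gamma}(B^{k(m+1)+1})$ queries determines $\mathcal C$.

Taking the better of PivotRec and CheatRec, and the largest possible $T$ in Theorem 1(a), gives:

**Corollary 1.** Fix $k,m\ge2$ and $\gamma>0$. The optimal worst-case number of queries over sets of at most $n$ points of $G_B$ is $\Theta(\log\min\{n,B\})$.

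### 3.1 PivotRec and dyadic refinement

Let $Z=(z_1,\dots,z_j)$ be a list of points with independent lifts, and let $V_Z$ be the span of these lifts. The *signature* of $x$ with respect to $Z$ is
$$\sigma_Z(x)=\begin{cases}\lfloor\log\operatorname{dist}(\hat x,V_Z)\rfloor&\text{if }\hat x\notin V_Z,\\[2pt] \big(\lfloor Dc_l/\gamma\rfloor\big)_{l\le j}&\text{if }\hat x=\sum_lc_l\hat z_l.\end{cases}$$
Signatures of different kinds count as different.

A *cell* is a nonempty subset of $X$ together with $k$ lists $Z_1,\dots,Z_k$ of pivots. Its *representative* is its first point in a fixed order of $X$. The initial cells are the classes of $\sigma_\emptyset$, with all lists empty.

In each round, PivotRec runs CheatRec on the set of representatives. It then treats each cell, with representative $z$ of label $i$, as follows.

- If $\hat z\in V_{Z_i}$, it gives label $i$ to the whole cell and discards the cell.
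- Otherwise it appends $z$ to $Z_i$ and splits the cell by the new signature $\sigma_{Z_i}$. The parts inherit the lists.

There are at most $kD+1$ rounds, and (1) keeps the number of cells polynomial in $B$. The full analysis is in Appendix B.

**Remark.** A better analysis of CheatRec cannot give this result. Take a single cluster on a line, made of the blocks
$$X_t=\{2^T\lambda^t+u:0\le u<2^{T-t}\},\qquad t=1,\dots,T.$$
Here $n=2^T-1$ and $B=O(\log n)$ for fixed $\gamma$. Let $\tau$ be the largest index of a block sampled so far. The expanded hull of the samples does not reach $X_{\tau+1}$. So the next uniform sample falls in $X_{\tau+j}$ with probability at most $2^{1-j}$, and $\tau$ grows by at most 4 per query in expectation. Hence CheatRec makes at least $T/4$ queries in expectation.

**Remark.** The query bound uses integrality only to bound the number of dyadic scales of the distances $\operatorname{dist}(\hat x,V_Z)$. Suppose instead that $X$ is an independent sample from a bounded density on $[0,1]^m$. For $|Z|\le m$ and $x\notin Z$, a distance below $\delta$ confines $x$ to a slab of width $O(\delta)$. By a union bound, there are $O(\log n)$ scales with probability $1-1/n$. The reduction to pool-based active learning in [5] uses $n=\mathrm{poly}(1/\epsilon)$ points, so for such distributions it needs only $O(\log\log\frac1\epsilon)$ labels.

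## 4 Beyond Euclidean spaces: the ladder dimension

We now identify the combinatorial quantity behind Corollary 1.

**Definition 2.** Let $H$ be a family of subsets of $X$.

- A set $Z$ is *sliced* by $H$ if each $x\in Z$ has a witness $h\in H$ with $h\cap Z=Z\setminus\{x\}$. The slicing dimension $\operatorname{sl}(H)$ is the largest size of a sliced set [13].
- A sequence $x_1,\dots,x_\ell$ is a *ladder* if each $x_t$ has a witness $h\in H$ that contains $x_1,\dots,x_{t-1}$ but not $x_t$. The ladder dimension $\operatorname{lad}(H)$ is the largest length of a ladder.

Let $\mathcal F$ be a known family of clusterings of $X$, with at least two members. Put $H_i=\{C_i:\mathcal C\in\mathcal F\}$, $s=\max_i\operatorname{sl}(H_i)$ and $\ell=\max_i\operatorname{lad}(H_i)$. Clearly $\ell\le n$.

**Theorem 3.** Any clustering in $\mathcal F$ can be recovered with $O(sk^2\log k\log(\ell+1))$ queries in expectation. Conversely, at least $\log_k(\ell/2)$ queries are needed.

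In all three settings of [5], $s$ is bounded independently of $X$. The proofs of Lemma 3 and Theorem 4 of [5] show this for the one-versus-all margin and for the coslicing dimension. Appendix D checks it for the convex hull margin.

The upper bound comes from a lemma that makes no assumption on the shape of the clusters. An *expansion* is a monotone map $E:2^X\to2^X$ with $S\subseteq E(S)$. It has *breadth* at most $s$ if every $S$ contains at most $s$ points $x$ with $x\notin E(S\setminus\{x\})$. It has *height* at most $\ell$ if every sequence with $x_t\notin E(\{x_1,\dots,x_{t-1}\})$ for all $t$ has length at most $\ell$.

**Lemma 2 (Covering lemma).** Let $E_1,\dots,E_k$ be expansions of breadth at most $s$ and height at most $\ell$, where $s,\ell\ge1$. Let $\mathcal C$ be any clustering, and suppose we know sets $X_i$ with $C_i\subseteq X_i\subseteq X$. With $O(sk^2\log k\log(\ell+1))$ expected queries, one can find sets $S_i\subseteq C_i$ such that
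$$X=\bigcup_i\big(X_i\cap E_i(E_i(S_i))\big).$$

*Sketch of the proof.* Counting uncovered points would lead to $\log n$. Instead we measure *stacks*: sets in which any two points are comparable in one of $k$ partial orders, whose chains behave like ladders. A stack has at most $(\ell+1)^k$ points. A stack just absorbed by one cluster can be placed beneath any stack that remains, so absorbing part of a largest stack lowers the maximum size of the remaining ones. We sample from weights spread over large stacks, and reduce the maximum total weight by a constant factor with every $2ks$ queries. See Appendix C. ∎

### 4.1 Back to the convex hull margin

For a suitably inflated hull, the breadth is $m+1$ and the height is $O(m^2(B+\log m))$. This gives the following result, proved in Appendix D.

**Theorem 4.** Let $X\subseteq G_B$, and suppose $\mathcal C$ has convex hull margin $\gamma$. If $\gamma\le1$, then $\mathcal C$ can be recovered with
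$$O\big(mk^3\log k\log B+kmF\log(km/\gamma)\big)$$
expected queries. If $\gamma\ge3(m+1)^2$, then $O(mk^2\log k\log(mB))$ expected queries suffice.

Thus, for every $m\ge2$ and $\gamma>0$, the optimal worst-case cost over subsets of $G_B$ is $\Theta(m\log B)$ for all large $B$. The implied constants depend only on $k$. In particular, the exponential cost in the dimension is paid only as an additive term.

## 5 Concept classes: the price of removing $n$

A concept class $\mathcal H$ *realizes* $\mathcal C$ if every cluster is the trace of a concept on $X$. Its coslicing dimension $\operatorname{cosl}(\mathcal H)$ is the largest size of a set on which $\mathcal H$ induces all singletons and all their complements. Theorem 4 of [5] recovers realized clusterings with
$$O(\operatorname{cosl}(\mathcal H)\,k\log k\log n)$$
queries. Our Theorem 3 replaces $\log n$ by $k\log(\operatorname{lad}(\mathcal H)+1)$. We show that the additional factor $k$ is necessary, up to logarithms.

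**Theorem 5.** For all integers $k\ge3$, $s\ge4$ and $\ell\ge s^2(2k)^8$, there is a concept class $\mathcal H$ on a finite set, with $\operatorname{cosl}(\mathcal H)\le s$ and $\operatorname{lad}(\mathcal H)\le\ell$, such that recovering the $k$-clusterings realized by $\mathcal H$ needs
$$\Omega\!\left(\frac{sk^2\log\ell}{\log k}\right)$$
queries.

*Sketch of the proof.* The points are words of length about $kc/2$ over $k-1$ letters, using each letter at most $c$ times. One word is hidden. The label of any other word is its letter at the first position where it differs from the hidden word. Each hidden letter must be found by trial among about $k/2$ candidates, for a total cost of $\Omega(k^2c)$. A ladder for cluster $j$, however, can branch only where the letter $j$ occurs, and so has length $k^{O(c)}$. See Appendix E. ∎

# Appendix

## A Proof of Theorem 1

Put $a=\lfloor k/2\rfloor$ and $b=\lfloor m/2\rfloor$. For each nonempty cluster $C$ we exhibit an affine function $f$ such that
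$$f(C)\subseteq[0,2],\qquad |f|\ge\lambda\ \text{ on }X\setminus C.\tag{2}$$
Since $\lambda-2>2\gamma$, the pseudometric $|f(x)-f(y)|$ then witnesses the margin.

**Part (a).** For $0\le g<a$, $j\in[b]$ and $0\le t\le T$, take the point
$$x_{g,j,t}=g\lambda^{T+1}(1,\dots,1)+\lambda^te_{2j-1}+\lambda^{T-t}e_{2j}.$$
All coordinates are below $a\lambda^{T+1}\le2^B$. Choose independent uniform thresholds $\theta_{g,j}\in\{0,\dots,T-1\}$. Give $x_{g,j,t}$ label $2g+1$ if $t\le\theta_{g,j}$, and label $2g+2$ otherwise.

For cluster $2g+1$, use
$$f(x)=\sum_j\lambda^{-\theta_{g,j}}\big(x_{2j-1}-g\lambda^{T+1}\big).$$
Then $f(x_{g,j,t})=\lambda^{t-\theta_{g,j}}$, which lies in $[0,1]$ on the cluster and is at least $\lambda$ otherwise. On points with first index different from $g$,
$$|f|\ge(\lambda^{T+1}-\lambda^T)\sum_j\lambda^{-\theta_{g,j}}\ge\lambda.$$
So (2) holds. Cluster $2g+2$ is symmetric, using the even coordinates and the weights $\lambda^{-(T-1-\theta_{g,j})}$.

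There are $T^{ab}$ equally likely clusterings, and each query has at most two possible answers. Success probability $1/2$ with $Q$ queries therefore requires $2^Q\ge T^{ab}/2$.

**Part (b).** Put $W=\lambda^{T+2}$. For $t\in\{0,\dots,T\}^a$, take the planar point
$$y(t)=\sum_{g=1}^aW^{a-g}(\lambda^{t_g},\lambda^{T-t_g}).$$
In either coordinate, the terms after the $g$-th sum to less than $W^{a-g}$. In particular, all coordinates are below $W^a\le2^B$.

Choose $\theta\in\{0,\dots,T\}^a$ uniformly. If $t$ first differs from $\theta$ at position $g$, give $y(t)$ label $2g-1$ when $t_g<\theta_g$, and label $2g$ otherwise. Give $y(\theta)$ label $2a$.

Every nonempty cluster consists of the points whose indices agree with $\theta$ before some position $g$ and satisfy one condition $t_g\le u$ or $t_g\ge u$, where $0\le u\le T$. By symmetry, consider the first case. Use
$$f(y)=\frac{y_1-\sum_{g'<g}W^{a-g'}\lambda^{\theta_{g'}}}{W^{a-g}\lambda^u}.$$
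This lies in $[0,2]$ on the cluster, and is at least $\lambda$ on the other points that agree with $\theta$ before $g$. If $t$ first differs from $\theta$ at $g'<g$, the numerator has absolute value at least $(\lambda-2)W^{a-g'}$. Then $|f|\ge W/\lambda^T\ge\lambda$, so (2) holds.

As $\theta$ increases lexicographically, the label of a fixed point follows a subsequence of $2,4,\dots,2a,2a-1,\dots,3,1$. It thus changes at most $k-1$ times. A batch of at most $Q$ queries therefore has at most $1+(k-1)Q\le kQ$ outcomes. Success probability $1/2$ requires $(kQ)^r\ge T^a/2$. ∎

## B Proof of Theorem 2

**Correctness.** By induction, all points of a cell have the same signature with respect to each of its lists, and $Z_i\subseteq C_i$. Suppose a cell receives label $i$. Its representative $z$ has its lift in $V_{Z_i}$. Hence so does every point $x$ of the cell, and corresponding coefficients of $\hat x$ and $\hat z$ differ by at most $\gamma/D$. Thus $\hat x-\hat z\in\gamma\operatorname{ac}(C_i)$, and $x\in C_i$ by Lemma 1.

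Each list has at most $D$ pivots, and each split adds one. So there are at most $kD+1$ rounds.

**Number of signatures.** A nonzero distance $\operatorname{dist}(\hat x,V_Z)$ is a ratio of two volumes, and is at most $\|\hat x\|_2$. By (1), it lies in $[R^{1-D},R]$. Hence there are at most $L$ signatures of the first kind.

For the second kind, consider a cell being split by $Z_i=(z_1,\dots,z_j)$, and a point $x$ of it with $\hat x=\sum_lc_l\hat z_l$. Let $u_1,\dots,u_j$ be the Gram–Schmidt orthonormalization of the lifted pivots, and put $\delta_l=\langle\hat z_l,u_l\rangle>0$.

When $z_l$ was chosen, it shared a cell with $x$ and with $z_{l+1},\dots,z_j$. So the lifts of these points are within distance $2\delta_l$ of the span of $\hat z_1,\dots,\hat z_{l-1}$. Taking inner products with $u_l$ gives
$$|c_l|\le2+2\sum_{l'>l}|c_{l'}|.$$
By backward induction, $1+\sum_l|c_l|\le3^D$. A split thus produces at most $A=(2D3^D/\gamma+2)^D$ signatures of the second kind.

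**Number of cells.** Consider all cells that can arise when each representative may be given any label. The preceding bounds did not use correctness of the labels.

A cell created after $t$ splits is determined by its initial signature and by the label and signature of each split. A signature of the second kind occurs at most once per label, since the next occurrence of that label discards the cell. There are therefore at most $L(2kL)^tA^k$ such cells. Summing over $t\le kD$ gives at most
$$N=(2kL)^{kD+1}A^k$$
cells, and $\log N=O(km(m+\log(kB/\gamma)))$.

**Queries and running time.** There are at most $kD+1$ calls to CheatRec, each with expected cost $O(F\log N)$. At most $n$ cells exist at any time, and signatures are computed by rational linear algebra. This proves the first claim.

For the second, query the representatives of all possible cells in one batch, and then simulate PivotRec. This takes at most $N=O_{k,m,\gamma}(B^{kD+1})$ queries. ∎

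## C Proofs of Lemma 2 and Theorem 3

Step 1 combines the pigeonhole argument of [16] with the joining operation used in Erdős–Hajnal arguments such as [1]. Step 3 uses the standard leave-one-out argument [9, 12].

### Step 1: stacks

A *state* is a tuple $K=(K_1,\dots,K_k)$ with $K_i\subseteq X_i$. Write $K\subseteq K'$ for inclusion in every component. A set $Y\subseteq X$ is a *$K$-stack* if it carries strict partial orders $\prec_1,\dots,\prec_k$ such that:

1. any two distinct points are comparable in at least one order;
2. $z\prec_iy$ implies $z\in X_i$;
3. every $y\in Y\cap X_i$ satisfies $y\notin E_i(K_i\cup\{z:z\prec_iy\})$.

If $K\subseteq K'$, every $K'$-stack is a $K$-stack, by monotonicity.

*A stack has at most $(\ell+1)^k$ points.* Delete the top point of a $\prec_i$-chain. By conditions 2 and 3, each remaining point lies outside the expansion of its predecessors in the chain. So chains have at most $\ell+1$ points. Assign to $y$ the $k$ lengths of the longest chains ending at $y$. By condition 1, this assignment is injective.

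*Let $K\subseteq K'$. If $Y\subseteq K_i'$ is a $K$-stack and $Y'$ is a $K'$-stack, then they are disjoint and $Y\cup Y'$ is a $K$-stack.* They are disjoint because $Y\subseteq X_i\cap E_i(K_i')$, a set that $Y'$ avoids. Keep the orders within both stacks, and add $z\prec_iy$ for all $z\in Y$ and $y\in Y'$. These are again partial orders, and conditions 1 and 2 hold. Condition 3 holds because the only new predecessors belong to points of $Y'$, in order $i$, and they lie in $K_i'$.

Let $\omega_K(U)$ be the largest size of a $K$-stack contained in $U$. We have shown that, for $K\subseteq K'$ and every $i$,
$$\omega_K(U)\ge\omega_K(U\cap K_i')+\omega_{K'}(U).\tag{3}$$

### Step 2: the potential

Inequality (3) credits the progress of only one cluster. We use weights to credit all $k$ at once.

Put $p=\lceil\log k\rceil$. A nonnegative measure $\mu$ on $X$ is *$K$-feasible* if $\mu(U)\le\omega_K(U)^p$ for all $U\subseteq X$. Let $\Psi(K)$ be the maximum total mass of such a measure. Then $\Psi(K)\le(\ell+1)^{kp}$.

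Call $y$ *uncovered* if it lies in none of the sets $X_i\cap E_i(K_i)$. In that case $\{y\}$ is a stack, so a unit mass at $y$ is feasible and $\Psi(K)\ge1$.

Suppose $K\subseteq K'$ and $\mu$ attains $\Psi(K)$. With $P=\bigcup_iK_i'$, we claim that
$$\Psi(K')\le\Psi(K)-\tfrac12\mu(P).\tag{4}$$
Let $\mu'$ attain $\Psi(K')$. It suffices to show that
$$\nu(U)=\tfrac12\mu(U\cap P)+\mu'(U)$$
is $K$-feasible.

Fix $U$ and put $w=\omega_K(U)$. If $w=0$, both terms vanish. Otherwise write $\mu(U\cap P)=\alpha w^p$, where $0\le\alpha\le1$. Some $i$ has $\mu(U\cap K_i')\ge\alpha w^p/k$. Since $\mu$ is feasible,
$$\omega_K(U\cap K_i')\ge(\alpha/k)^{1/p}w\ge\alpha w/2.$$
By (3), $\omega_{K'}(U)\le(1-\alpha/2)w$. Therefore $\mu'(U)\le(1-\alpha/2)w^p$, and $\nu(U)\le w^p$. This proves (4).

### Step 3: sampling

Let $S_i$ be the set of queried points of label $i$, and let $K_i=X_i\cap E_i(S_i)$. While some point is uncovered, take $\mu$ attaining $\Psi(K)$ and query $2ks$ independent points drawn from $\mu/\mu(X)$. Let $K'$ be the new state and $P=\bigcup_iK_i'$.

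For the analysis, draw one further point. Among these $2ks+1$ draws, call a draw of label $i$ *exposed* if it lies outside $E_i$ of the other draws of label $i$. A repeated point is not exposed, so by the breadth bound at most $ks$ draws are exposed. By symmetry, the further point is exposed with probability at most $1/2$. If it is not exposed, it belongs to $P$.

Thus $\mathbb E\,\mu(P)\ge\Psi(K)/2$, and (4) gives $\mathbb E\,\Psi(K')\le\frac34\Psi(K)$. The probability that an uncovered point remains after $t$ rounds is at most $(3/4)^t(\ell+1)^{kp}$. The expected number of rounds is therefore $O(kp\log(\ell+1))$. At termination, every point lies in some $X_i\cap E_i(K_i)\subseteq X_i\cap E_i(E_i(S_i))$. This proves Lemma 2. ∎

### Proof of Theorem 3

Take $X_i=X$ and $E_i(S)=\bigcap\{h\in H_i:S\subseteq h\}$, where an empty intersection is $X$. The height of $E_i$ is $\operatorname{lad}(H_i)$. The points $x\in S$ with $x\notin E_i(S\setminus\{x\})$ form a sliced set, so the breadth is at most $s$. Since $S_i\subseteq C_i$ implies $E_i(E_i(S_i))\subseteq C_i$, the cover given by Lemma 2 is $\mathcal C$ itself.

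For the lower bound, the witnesses of a ladder are distinct, so $|\mathcal F|\ge\ell$. A deterministic algorithm making $Q$ queries has at most $k^Q$ outputs. Hence $k^Q\ge\ell/2$. ∎

## D Proof of Theorem 4

For nonempty $S\subseteq X$, choose $\beta(S)\subseteq S$ whose lifts form a basis of the span of the lifts of $S$, of maximum volume $v(S)$. Replacing a basis vector by another vector of the span multiplies the volume by the absolute value of the corresponding coefficient. So every lifted point of $S$ has all its coefficients in $[-1,1]$.

This gives the bound on $s$ mentioned after Theorem 3. Let $Z$ be sliced by clusters with margin $\gamma$. By Lemma 1, no two points of $Z\setminus\beta(Z)$ have all coefficients within $\gamma/D$ of each other. Hence $|Z|\le D+(2D/\gamma+2)^D$.

**Breadth and height.** For every label, use the expansion
$$E(S)=\{x\in X:\hat x\in2D\operatorname{ac}(S)\}.$$
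Each $x\in S\setminus\beta(S)$ lies in $E(S\setminus\{x\})$, so the breadth is at most $D$.

If $x\notin E(S)$, then either $\hat x$ increases the rank, or one of its coefficients exceeds 2 in absolute value. In the second case $v(S\cup\{x\})>2v(S)$. By (1), this happens at most $j\log R$ times while the rank is $j$. The height is therefore at most $D+D^2\log R\le DL$.

One application of Lemma 2 thus costs $O(mk^2\log k\log(mB))$ queries. Also,
$$x\in E(E(S))\quad\Longrightarrow\quad\hat x\in4D^2\operatorname{ac}(S).\tag{5}$$

**Large margin.** Suppose $\gamma\ge3D^2$, and apply Lemma 2 with $X_i=X$. If $x\in E(E(S_i))$, then $S_i$ contains some point $z$. By (5), $\hat x-\hat z\in(4D^2+1)\operatorname{ac}(C_i)$. So $x\in C_i$ by Lemma 1, and the cover is $\mathcal C$.

**Margin $\gamma\le1$.** We combine the cover with the tessellation idea of [4] and the elimination of labels in [6]. Maintain the set $U$ of unlabeled points, and the sets $X_i\subseteq U$ of points for which label $i$ has not been excluded. Repeat the following phase until $U$ is empty.

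1. Apply Lemma 2 on $U$. Assign each $x\in U$ to one $i$ with $x\in X_i\cap E(E(S_i))$.
2. By (5), the coefficients of $\hat x$ with respect to $\beta(S_i)$ lie in $[-4D^2,4D^2]$. Group the points by $i$ and by these coefficients rounded down to multiples of $\gamma/D$. There are at most $k(8D^3/\gamma+2)^D$ groups.
3. Run CheatRec on a set containing one point per group. If the point chosen from a group assigned to $i$ has label $i$, give that label to the group. Otherwise exclude $i$ for the group.

The last step is correct by Lemma 1. In each phase, every point of $U$ is labeled or loses a candidate label, and its true label is never excluded. So there are at most $k$ phases. Each costs
$$O\big(mk^2\log k\log(mB)+mF\log(km/\gamma)\big)$$
queries in expectation. The second term absorbs $mk^2\log k\log m$, and the theorem follows. ∎

## E Proof of Theorem 5

Put $q=k-1$ and $r=\lfloor s/4\rfloor$. Let $c$ be the largest integer with $(2k)^{c+2}\le\sqrt\ell$. Then $c\ge2$ and $c=\Omega(\log\ell/\log k)$.

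Let $V$ be the set of words of length $w=\lceil qc/2\rceil$ over $[q]$ that use each letter at most $c$ times. For $a\in V$ and $j\in[q]$, define
$$h_{a,j}=\{y\in V\setminus\{a\}:y\text{ has letter }j\text{ at the first position where it differs from }a\}.$$
Then $(h_{a,1},\dots,h_{a,q},\{a\})$ is a $k$-clustering of $V$. Let $\mathcal H_0$ consist of all sets $h_{a,j}$ and all singletons.

The set $X$ is a disjoint union of $r$ copies of $V$. The class $\mathcal H$ consists of the sets whose part in every copy belongs to $\mathcal H_0$. Choosing one hidden word $a$ per copy gives a $k$-clustering realized by $\mathcal H$.

We use the following observation. Let $Z\subseteq V$ have a common prefix $v$ of length less than $w$, and let $Z_l$ be the *part* of $Z$ whose next letter is $l$.

> $(\ast)$ If $h_{a,j}$ contains some but not all of $Z$, then $a$ begins with $v$. Let $l^*$ be the next letter of $a$. For each $l\ne l^*$, the part $Z_l$ is contained in $h_{a,j}$ if $l=j$, and is disjoint from it otherwise. In particular, $h_{a,j}\cap Z\subseteq Z_j\cup Z_{l^*}$.

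Indeed, if $a$ does not begin with $v$, all words of $Z$ receive the same label. The rest follows from the definition of $h_{a,j}$.

### Step 1: the coslicing dimension

Here $v$ is always the longest common prefix of $Z$, so there are at least two nonempty parts.

First fix $j$, and suppose the sets $h_{a,j}$ slice a three-point set $Z$. If there are three parts, then by $(\ast)$ the part $Z_j$ is nonempty and belongs to every witness, which is impossible. Otherwise the parts are $Z_l=\{y,z\}$ and $Z_{l'}=\{x\}$. The witness omitting $y$ has $l^*=l$ and contains $x$, so $l'=j$. The witness omitting $x$ contains $Z_l$, with $l\ne j$, so it too has $l^*=l$. But then it contains $x$, a contradiction.

Now suppose $\mathcal H_0$ slices a five-point set $Z$. No witness is a singleton, so each has its four points of $Z$ in at most two parts. Some part therefore has at least two points. The witness omitting one of them meets every nonempty part, so there are exactly two parts, $Z_l$ and $Z_{l'}$, say with $|Z_l|\ge3$. Every witness omitting a point of $Z_l$ has $l^*=l$ and $j=l'$. Thus three points are sliced with a fixed $j$, which we have excluded.

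Hence $\operatorname{sl}(\mathcal H_0)\le4$, and $\operatorname{cosl}(\mathcal H)\le\operatorname{sl}(\mathcal H)\le4r\le s$.

### Step 2: the ladder dimension

Fix $j$, and consider ladders whose witnesses have the form $h_{a,j}$. Let $T(u,g)$ be the maximum length of such a ladder whose words share a prefix of length $w-u$ and use $j$ at most $g$ times after it. Then $T(0,g)\le1$ and $T(u,-1)=0$.

Apply $(\ast)$ to the last witness of a ladder with at least two points. All earlier points lie in $Z_j\cup Z_{l^*}$. Since subsequences of ladders are ladders,
$$T(u,g)\le1+T(u-1,g-1)+T(u-1,g).$$
By induction,
$$T(u,g)+1\le2(1+1/q)^uq^{g+1}.$$
As $w\le q(c+1)/2$, we obtain $T(w,c)\le2(2q)^{c+1}$.

Split an arbitrary ladder for $\mathcal H_0$ according to the letters $j$ of its witnesses. A singleton can witness only one of the first two points. So
$$\operatorname{lad}(\mathcal H_0)\le(2q)^{c+2}+2\le(2k)^{c+2}\le\sqrt\ell.$$
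Consequently $\operatorname{lad}(\mathcal H)\le r\sqrt\ell\le\ell$.

### Step 3: the number of queries

Draw the $r$ hidden words independently, choosing each letter uniformly among those used fewer than $c$ times so far in that word. At every step, at most $(w-1)/c<q/2$ letters are exhausted. So at least $b=\lfloor q/2\rfloor+1\ge\max\{2,k/2\}$ are available. With $N=rw\ge2$, every clustering has probability at most $b^{-N}$.

Strengthen the oracle so that it returns the length of the longest common prefix of the query and the hidden word in its copy. This length determines the label. Fix a deterministic algorithm making $Q$ queries. Let $\delta_t\ge0$ be the amount by which query $t$ increases the largest answer seen in its copy, initially zero. Then $\sum_t\delta_t\le N$.

The sequence $(\delta_t)$ determines the transcript. Indeed, earlier answers determine the next query $y$ and the known prefix $v$ in its copy. If $\delta_t>0$, the answer is $|v|+\delta_t$. Otherwise it is the length of the longest common prefix of $y$ and $v$.

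There are thus at most $\binom{Q+N}{N}$ transcripts, each producing one output. Put $z=3/(2b)\le3/4$. Since $\binom{Q+N}{N}z^N(1-z)^Q\le1$ and $1-z\ge e^{-2z}$, the success probability is at most
$$\binom{Q+N}{N}b^{-N}\le(2/3)^Ne^{3Q/b}.$$
For this to reach $1/2$, we need
$$Q\ge\frac b3\Big(N\ln\frac32-\ln2\Big)=\Omega(bN)=\Omega(rk^2c)=\Omega\!\left(\frac{sk^2\log\ell}{\log k}\right).\qquad∎$$
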